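# Variance and Asymptotic Normality of Entropy Estimation for Exponentially Mixing Noisy and Chaotic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, the asymptotic variance of the Kozachenko–Leonenko entropy estimator is the variance of the log-density plus a distribution-free constant. Young and Dunson suggested that the same constant should appear for time series. We prove a central limit theorem, centered at the mean, for two classes of stationary series and compute its variance. The number $k$ of neighbors, the dimension and the norm are fixed but arbitrary. We assume exponential mixing at finite resolution, mild conditions on the marginal density, and bounds on close returns and on predictability.

If the law of each later observation given the present one has no atoms, the distribution-free constant is correct. If the series is an orbit of a map that is smooth and nonsingular almost everywhere, the variance contains an additional series determined by the derivatives of the iterates. For $k=1$, every term of this series is strictly positive. The results cover mixing piecewise expanding interval maps, volume-preserving Anosov diffeomorphisms of the torus, and the logistic map $4x(1-x)$. For the logistic map and for expanding interval maps with full branches, the limit can be centered at the true entropy. For the doubling map with $k=1$, the variance is more than three times its value for independent data with the same density.

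**Index Terms.** Entropy estimation, nearest neighbors, central limit theorem, chaotic dynamics, stationary processes.

## I. Introduction

The differential entropy of a density $f$ on $\mathbb R^d$ is $H(f)=-\int f\log f$. Mutual information and transfer entropy are signed sums of such entropies. They are estimated from time series in order to detect coupling, and the customary test cases include both noisy processes and deterministic chaos [3]–[5]. To interpret such an estimate one needs its sampling distribution.

We study the estimator of Kozachenko and Leonenko [2]. Fix an integer $k\ge1$ and a norm $\|\cdot\|$ whose unit ball has volume $\nu_d$. Let $\rho(y,S)$ be the distance from $y$ to the $k$th nearest point of $S\setminus\{y\}$, and let $\Psi$ be the digamma function. The estimator is
$$
\hat H_N=\frac1N\sum_{i=1}^N\log\Big[(N-1)\,\nu_d\,e^{-\Psi(k)}\,\rho\big(X_i,\{X_1,\dots,X_N\}\big)^d\Big].\tag{1}
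$$

For independent, identically distributed (*iid*) data, consistency is characterized in [9]. Under regularity conditions, (1) is asymptotically normal and
$$
N\operatorname{Var}\hat H_N\to\operatorname{Var}\log f(X_1)+\chi,\tag{2}
$$
where the inflation $\chi$ does not depend on $f$. See Delattre and Fournier [6], who build on [8], and Berrett, Samworth and Yuan [7]. For $d=k=1$ one has $\chi\approx2.14$ [6].

Less is known under dependence. Young and Dunson [1] bounded the bias of (1) under a $\psi$-type mixing condition. They observed a variance of order $1/N$ in simulations of a Gaussian autoregression, and suggested that the distribution-free inflation extends to time series. Gao, Hou and Lin [10] bounded nearest neighbor radii at a fixed query point under strong mixing. Both mixing conditions exclude deterministic series. For dynamical systems, there are central limit theorems for $U$-statistics with a fixed kernel [11], Poisson laws for visits to a small ball [12], and first-order limits for pair correlations [13]. None of these gives the fluctuations of (1). The central limit theory for dependent point processes in [14] requires correlations to decay in space. An orbit of a map $T$ violates this, because the pattern of points near $x$ is copied near $T(x)$.

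This article determines the fluctuations of (1) for noisy and for deterministic series under assumptions (A1)–(A4) below. In the noisy case, which includes the example of [1], the suggestion of Young and Dunson is correct. In the deterministic case, the copying of local patterns contributes to the variance at leading order. We compute this contribution and show that it is always positive when $k=1$.

The proof follows the martingale and add-one cost approach that Kesten and Lee [15] and Penrose and Yukich [16] developed for independent points. The new steps are to carry it out along a dependent trajectory, to bound the coupling of distant neighborhoods by a prediction probability, and to identify their joint limit.

Section II gives notation and assumptions. Section III states the results and derives them from a sequence of lemmas. Section IV treats examples. The lemmas are proved in the Appendix.

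## II. Theory

### A. Mathematical Formulation, Definitions, and Notation

Let $(X_i)_{i\in\mathbb Z}$ be stationary, with marginal law $\mu$ and density $f$. We write $B(x,r)$ for a closed ball, $|U|$ for Lebesgue measure and $\|\cdot\|_q$ for an $L^q$ norm. The half-open cube of the grid $r\mathbb Z^d$ that contains $x$ is $[x]_r$. The total variation distance between the joint law of $(\xi,\xi')$ and the product of its marginals is $\beta(\xi,\xi')$, as in [18]. The positive constants $C,c$ may change from line to line.

For $n\ge0$, the best probability of guessing $[X_n]_r$ from $[X_0]_r$ is
$$
u_n(r)=\sum_Q\max_{Q'}P(X_0\in Q,\ X_n\in Q'),
$$
where $Q,Q'$ range over the cubes of side $r$.

For a locally finite set $S$ not containing the origin, the cost of adding a point at the origin is
$$
\Delta(S)=\log\big[\nu_de^{-\Psi(k)}\rho(0,S)^d\big]+d\sum_{y\in S}\log\frac{\rho(y,S\cup\{0\})}{\rho(y,S)}.
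$$
Let $A$ be a $d\times d$ matrix with $p=1/|\det A|\le1$. For $t\in[0,1]$, let $\Pi_t,\Pi'_{1-t},\Pi''_{1-tp}$ be independent homogeneous Poisson processes with the indicated rates. Define
$$
\kappa_t(A)=\operatorname{Cov}\big(\Delta(\Pi_t\cup\Pi'_{1-t}),\ \Delta(A\Pi_t\cup\Pi''_{1-tp})\big),\qquad
\kappa(A)=\int_0^1\kappa_t(A)\,dt,\tag{3}
$$
and put $\chi=\kappa(I)$. Both arguments of $\Delta$ are Poisson processes of unit rate, so these quantities are bounded by Lemma 2 below. Lemma 7 writes $\kappa(A)$ as an explicit integral.

### B. Assumptions

We assume that there are constants $C_0\ge1$, $\alpha\in(0,1]$ and $\theta\in(0,1)$ with the following properties.

- **A1** (Marginal) $E\|X_0\|^\alpha<\infty$, and $\int|f(x+h)-f(x)|\,dx\le C_0\|h\|^\alpha$ for all $h$.
- **A2** (Close returns) $P(\|X_n-X_0\|\le r)\le C_0r^\alpha$ for all $n\ge1$ and $r>0$.
- **A3** (Mixing at finite resolution) For all $m,n\ge1$ and $r\in(0,1]$,
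$$\beta\big(([X_i]_r)_{-m\le i\le0},\ ([X_i]_r)_{n\le i\le n+m}\big)\le C_0(m/r)^{C_0}\theta^n.$$
- **A4** (Unpredictability) $u_n(r)\le C_0(\theta^n+r^\alpha)$ for all $n\ge1$ and $r\in(0,1]$.

Assumption (A1) allows $f$ to be discontinuous and unbounded. Assumption (A3) allows an observation recorded to precision $r$ to be remembered for about $\log(1/r)$ steps, as happens in a chaotic system. We consider two cases.

- **N** (Noisy) For every $n\ge1$, the conditional law of $X_n$ given $X_0$ almost surely has no atoms.
- **D** (Deterministic) $X_{i+1}=T(X_i)$, where $T$ is $C^1$ with invertible derivative on an open set of full $\mu$-measure.

In case (D), put
$$
A_n=\Big(\frac{f(X_n)}{f(X_0)}\Big)^{1/d}DT^n(X_0).\tag{4}
$$
Invariance gives $\mu(U)\le\mu(T^nU)$ on the sets $U$ where $T^n$ is a diffeomorphism. A change of variables then shows that $|\det A_n|\ge1$ almost surely.

#### 1) Variance in the Independent, Identically Distributed Case

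An informal derivation of (2) explains the definitions. Reveal an *iid* sample one point at a time. Near $x$, after rescaling by $(Nf(x))^{1/d}$, the sample resembles a unit rate Poisson process $\Pi$. Adding a point at $x$ changes $N\hat H_N$ by about $-\log f(x)+\Delta(\Pi)$. At time $tN$ a part $\Pi_t$ of this process is known, so the martingale increment has variance close to $\operatorname{Var}\log f(X_1)+\operatorname{Var}E[\Delta(\Pi)\mid\Pi_t]$. The second term is $\kappa_t(I)$, and averaging over $t$ gives (2).

Along an orbit, each known point near $X_i$ was followed $n$ steps later by a point near $X_{i+n}$. In rescaled coordinates these successors form the pattern $A_n\Pi_t$. The increments at times $i$ and $i+n$ therefore acquire the covariance $\kappa_t(A_n)$.

## III. Main Results: Fluctuations of (1) in Noisy and Deterministic Time Series

**Theorem 1.** *Fix $k$, $d$ and the norm. Suppose that (A1)–(A4) hold, together with (N) or (D). Then*
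$$
N\operatorname{Var}\hat H_N\to V,\qquad \sqrt N\,(\hat H_N-E\hat H_N)\ \Rightarrow\ \mathcal N(0,V).
$$
*With $\sigma^2=\sum_{n\in\mathbb Z}\operatorname{Cov}(\log f(X_0),\log f(X_n))$, the variance is*
$$
V=\begin{cases}\sigma^2+\chi&\text{in case (N)},\\[3pt] \sigma^2+\chi+2\displaystyle\sum_{n\ge1}E\,\kappa(A_n)&\text{in case (D)}.\end{cases}\tag{5}
$$
*Both series converge absolutely.*

Here $\mathcal N(0,0)$ means a point mass. Independent data fall under (N), so $\kappa(I)$ is indeed the constant in (2). The term $\sigma^2$ is the asymptotic variance of the average of $-\log f(X_i)$, which one would use if $f$ were known. The next result shows that the additional series in (5) does not cancel.

**Theorem 2.** *Let $p=1/|\det A|\le1$.*

*(i) If $k=1$, then $\kappa(A)>0$ for every such $A$, in every dimension and every norm. If also $d=1$, then*
$$
\kappa(A)\ge\log(1+p)+p\log(1+1/p).\tag{6}
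$$

*(ii) If $k\ge2$ and $d=1$, then $\kappa(A)=p/(k-1)+o(p)$ as $p\to0$.*

Thus for $k=1$ the distribution-free formula underestimates the variance for every deterministic series covered by Theorem 1. For $k\ge2$ we do not determine the sign for every $A$, but Section IV gives a map for which the formula fails.

The last result compares the bias with the *iid* bias. We use it to center at $H(f)$ in one-dimensional examples. We make no claim about the bias when $d\ge2$.

**Theorem 3.** *Let $d=1$, and let $\Phi$ be the distribution function of $\mu$. Suppose that (A1)–(A3) hold and that*
$$
P(|\Phi(X_n)-\Phi(X_0)|\le t)\le C_0t\qquad(n\ge1,\ t>0).\tag{7}
$$
*Then $E\hat H_N$ differs by $O(\log^6N/N)$ from its value for an iid sample from $\mu$.*

### A. Martingale formulation of the error

Throughout, $N$ is large and $\Lambda=\log N$. A quantity is *negligible* if it is $o(\Lambda^{-m})$ for every $m$, uniformly in the other parameters. We write $\varepsilon_N$ for any such quantity. The lemmas assume (A1)–(A4), but Lemma 1 uses only (A1)–(A3).

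Let $a=20/\alpha$, and let $\bar\rho$ be $\rho$ clipped to $[N^{-a},N^a]$, with $\rho=\infty$ when there are too few points. For finite $S$, set
$$
F(S)=\sum_{y\in S}\log\big[N\nu_de^{-\Psi(k)}\bar\rho(y,S)^d\big],\qquad D(x,S)=F(S\cup\{x\})-F(S).
$$

Let $\delta=N^{-a'}$, where $a'\ge a+2$ is a large constant. Given the series, draw $Z_i$ from $\mu$ conditioned on $[X_i]_\delta$, independently for each $i$. We do this for all $N$ on one probability space. The process $(Z_i)$ is stationary with marginal exactly $\mu$. Write $\pi_n$ for the law of $(Z_0,Z_n)$.

By (A3), there is an integer $L=O(\Lambda)$ such that, for every $j$,
$$
\beta\big((Z_i)_{j-N\le i\le j},\ (Z_i)_{j+L\le i\le j+L+N}\big)\le N^{-10}.\tag{8}
$$
For $r\ge\delta$, the cubes $[Z_i]_r$ and $[X_i]_r$ are equal or adjacent. At these scales $(Z_i)$ therefore satisfies (A2) with a larger constant, and its guessing probability is at most $9^du_n(r)$.

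**Lemma 1.** *The variable $\log f(X_0)$ has exponential tails, and the terms of $\sigma^2$ decay exponentially. For every Borel set $U$, $\mu(U)\le C|U|^c$. Moreover $\|\log f(Z_0)-\log f(X_0)\|_2$ is negligible, and*
$$\|N\hat H_N-F(\{Z_1,\dots,Z_N\})\|_2=O(1).$$

Following Stone [17], partition $\mathbb R^d\setminus\{0\}$ into finitely many cones, each with nonempty interior and null boundary, such that unit vectors in the same cone are at distance less than one. Let $\tau(x,S)$ be the least radius for which each cone, translated to $x$, contains at least $k$ points of $S\cap B(x,\tau)$.

**Lemma 2.** *We have $|D(x,S)|\le C\Lambda$. If $\tau(x,S)\le r$, then $D(x,S)$ is determined by $S\cap B(x,3r)$, and the same holds for $\Delta(S)$ when $x=0$. For a unit rate Poisson process $\Pi$, $P(\tau(0,\Pi)>s)\le Ce^{-cs}$ and $\Delta(\Pi)$ has moments of all orders.*

Let $J=\lceil\Lambda^5\rceil$ and $M=\lfloor N/J\rfloor$. Divide the indices into blocks $\mathcal I_b=\{(b-1)J+1,\dots,bJ\}$ for $b\le M$. Write $E_b$ for expectation given $Z_1,\dots,Z_{bJ}$, and set
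$$F_*=F(\{Z_1,\dots,Z_{MJ}\}),\qquad d_b=E_bF_*-E_{b-1}F_*.$$
The past and future of block $b$ are
$$
S_b^-=\{Z_i:1\le i\le(b-1)J-L\},\qquad S_b^+=\{Z_i:bJ+L<i\le MJ\}.
$$
Averaging over an independent future gives a random function that depends only on the past:
$$
g_b(x)=\int D(x,S_b^-\cup S)\,P(S_b^+\in dS).
$$

**Lemma 3.** *Let $\zeta_b=\sum_{i\in\mathcal I_b}\big(g_b(Z_i)-\int g_b\,d\mu\big)$. Then $\|d_b-\zeta_b\|_2\le C\Lambda^2$.*

### B. Local approximation by Poisson clusters

To study $g_b$ we need the joint law of the sample near several points. Put
$$
K=\lceil e^{\sqrt\Lambda}\rceil,\qquad r_N=K^2N^{-1/d},\qquad h(x)=(Nf(x))^{-1/d},
$$
and let $U_x(s)=B(x,sh(x))$ and $U_x=U_x(\Lambda)$. Every negative power of $K$ is negligible, while $K=N^{o(1)}$. Call $x$ *good* if
$$
\frac1K\le f(x)\le K,\qquad N\!\int_{B(x,r_N)}\!|f(y)-f(x)|\,dy\le\frac1K,\qquad N\!\!\sum_{0<|m|<K}\!\!\pi_m\big(B(x,r_N)^2\big)\le\frac1K.\tag{9}
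$$
For good $x$ we have $U_x\subset B(x,r_N)$ and $\mu(U_x)\le C\Lambda^d/N$.

For $j\le N$, let $\mathcal C_j$ be the union of a Poisson number, with mean $j/K$, of independent copies of $\{Z_1,\dots,Z_K\}$. We call the copies *clusters*.

**Lemma 4.**

*(a) The points that are not good have negligible $\mu$-measure.*

*(b) If $\mu(U)\le\Lambda^{d+1}/N$, then the laws of $\{Z_1,\dots,Z_j\}\cap U$ and $\mathcal C_j\cap U$ are at negligible total variation distance.*

*(c) If $x$ is good, then the expected number of clusters with two or more points in $U_x$ is negligible. On $B(0,\Lambda)$, the process $(\mathcal C_j-x)/h(x)$ is at negligible total variation distance from a Poisson process of rate $j/N$.*

Two regions are dependent only through the clusters that meet both. The expected number of these is at most
$$
\lambda(U,U')=N\sum_{|m|<K}\pi_m(U\times U').
$$
The next lemma controls this number through (A4).

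**Lemma 5.** *Let $1\le s\le\Lambda$ and $1\le\eta\le K$, and let $\mathcal G_\eta$ be the set of good points with $1/\eta\le f\le\eta$. Put $r=C_1s(\eta/N)^{1/d}$, where $C_1\ge1$ is a suitable constant depending on the norm. Then for $n\ge1$ and $m\in\mathbb Z$,*
$$
N\int_{\mathcal G_\eta^2}\pi_m\big(U_x(s)\times U_y(s)\big)\,\pi_n(dx,dy)\le Cs^d\eta^2\min\{u_n(r),u_{|m|}(r)\}.
$$

### C. Limits of the conditional variances

If block $b$ were independent of $S_b^-$, the conditional variance of $\zeta_b$ would be $JW_b$, where
$$
W_b=\sum_{|n|<J}\Big(1-\frac{|n|}J\Big)\int g_b(x)g_b(y)\,(\pi_n-\mu\otimes\mu)(dx,dy).\tag{10}
$$

**Lemma 6.** *Uniformly in $b$, $\operatorname{Var}W_b$ is negligible and $|EW_b|\le C$. If $b/M\to t$, then $EW_b\to v(t)$, where*
$$
v(t)=\sigma^2+\kappa_t(I)\ \ \text{in case (N)},\qquad v(t)=\sigma^2+\kappa_t(I)+2\sum_{n\ge1}E\kappa_t(A_n)\ \ \text{in case (D)}.
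$$
*In case (D), $E|\kappa_t(A_n)|\le Cn^{-2}$ uniformly in $t$.*

### D. Proof of Theorem 1

Lemma 6 and bounded convergence give $M^{-1}\sum_bW_b\to\int_0^1v(t)\,dt=V$ in $L^1$.

The variables $\zeta_b^2-JW_b$ are bounded by a power of $\Lambda$. By (8), the conditional mean of the $b$th one given $(Z_i)_{1\le i\le(b-1)J-L}$ is $O(N^{-9})$ in $L^1$. Since $L\le J$, this conditioning determines the variables with index at most $b-2$. Hence
$$E\Big(\sum_b(\zeta_b^2-JW_b)\Big)^2\le N\Lambda^C,$$
and so $N^{-1}\sum_b\zeta_b^2\to V$ in $L^1$.

By Lemma 3, $N^{-1}\sum_bE(d_b-\zeta_b)^2\le C\Lambda^4/J\to0$. Also $|\zeta_b|\le CJ\Lambda$. It follows that
$$
N^{-1}\sum_bd_b^2\to V\ \text{ in }L^1,\qquad N^{-1}E\max_bd_b^2\to0.
$$
The first limit gives $N^{-1}\operatorname{Var}F_*\to V$. By McLeish's martingale central limit theorem [19], the two limits imply $N^{-1/2}\sum_bd_b\Rightarrow\mathcal N(0,V)$. Finally, Lemmas 1 and 2 give $\|N\hat H_N-F_*\|_2=O(J\Lambda)=o(\sqrt N)$. ∎

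### E. Proof of Theorem 2

For $r,s>0$ and $0\le w\le\min(r,s)$, let $Y$ and $Y'$ be Poisson variables with means $r$ and $s$ that share a Poisson summand of mean $w$ and are otherwise independent. Put
$$G(w)=G(r,s,w)=\operatorname{Cov}(1_{Y<k},1_{Y'<k}).$$
Subscripts on $G$ denote partial derivatives. Let $\Gamma$ be the image under $A$ of the centered ball of volume $r$, and let $\Gamma'$ be the centered ball of volume $s$. Put $w(u)=p\,|\Gamma\cap(\Gamma'+u)|$. Note that $p|\Gamma|=r$ and $\int w(u)\,du=rs$.

**Lemma 7.** *We have $\kappa(A)=\int_0^\infty\!\int_0^\infty\Theta(r,s)\frac{dr\,ds}{rs}$, where the integral converges absolutely and*
$$
\begin{aligned}
\Theta={}&G(w(0))+\int\big[G(w(u))-w(u)G_w(0)\big]du+p\int_{\Gamma\cap\Gamma'}G_w(w(u))\,du\\
&+p\int_\Gamma G_r(w(u))\,du+\int_{\Gamma'}G_s(w(u))\,du .
\end{aligned}\tag{11}
$$
*Moreover $G_w=P(Y=Y'=k-1)$.*

(i) For $k=1$ we have $G=e^{-r-s}(e^w-1)$. Write $w_0=w(0)$ and $\omega=(1-p1_\Gamma)(1-1_{\Gamma'})$. Then (11) becomes
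$$
\Theta=e^{-r-s}\Big[e^{w_0}-1+w_0+\int\big(\omega(u)(e^{w(u)}-1)-w(u)\big)du\Big].
$$
The sets $\Gamma,\Gamma'$ are convex and symmetric, so $w(u)\le w_0$ by the Brunn–Minkowski inequality. Also $0\le\omega\le1$ and $\int(1-\omega)\le r+s$. The inequality $e^w-1\ge w$ therefore gives
$$\Theta\ge e^{-r-s}\,w_0\,(2-r-s).$$

The function $w_0=w_0(r,s)$ is positive and homogeneous of degree one. Substitute $(r,s)=z(v,1-v)$ and use $\int_0^\infty e^{-z}(2-z)\,dz=1$ to obtain
$$
\kappa(A)\ge\int_0^1\frac{w_0(v,1-v)}{v(1-v)}\,dv>0.
$$
When $d=1$ we have $w_0=\min(r,ps)$, and this integral equals the right side of (6).

(ii) Let $\varphi(r)=e^{-r}r^{k-1}/(k-1)!$. Differentiating $P(Y=Y'=k-1)$ in $r$, $s$ or $w$ replaces the indicator of $Y=k-1$, that of $Y'=k-1$, or both, by its forward difference. Since $k\ge2$, the Cauchy–Schwarz inequality gives
$$
|G_w|+|G_{ws}|\le C\sqrt r\,e^{-c(r+s)},\qquad|G_{wr}|+|G_{ww}|\le Ce^{-c(r+s)}.
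$$
The functions $G,G_r,G_s$ vanish at $w=0$, and $w(u)\le ps$. Hence $|\Theta|/p\le Cs\sqrt r\,e^{-c(r+s)}$, which is integrable against $dr\,ds/(rs)$.

As $p\to0$, $\Gamma$ is an interval of length $r/p\to\infty$. The function $w$ equals $ps\,1_\Gamma$ except within $s/2$ of its endpoints. Since $G_w(0)=\varphi(r)\varphi(s)$ and $G_{ww}(0)=\varphi'(r)\varphi'(s)$,
$$
\frac\Theta p\to2s\varphi(r)\varphi(s)+\frac{rs^2}2\varphi'(r)\varphi'(s)+rs\,\varphi'(r)\varphi(s)+s^2\varphi(r)\varphi'(s).
$$
Now $\int\varphi(r)\,dr/r=1/(k-1)$, $\int\varphi=1$, $\int\varphi'=0$ and $\int s\varphi'(s)\,ds=-1$. Dominated convergence gives $\kappa(A)/p\to(2-1)/(k-1)$. ∎

### F. Proof of Theorem 3

As in [1], we use the Stein–Chen bound of [21]. Consider indicators $1_j$ with means $p_j$ and index neighborhoods $B_j\ni j$. Their sum is within $2(b_1+b_2+b_3)$, in total variation, of a Poisson variable with the same mean, where
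$$
b_1=\sum_j\sum_{l\in B_j}p_jp_l,\qquad b_2=\sum_j\sum_{l\in B_j\setminus\{j\}}E1_j1_l,\qquad b_3=\sum_jE\big|E[1_j-p_j\mid1_l,\ l\notin B_j]\big|.
$$

After adjusting $\alpha$ and $C_0$, an *iid* sample also satisfies the hypotheses. For $\rho_i=\rho(Z_i,\{Z_1,\dots,Z_N\})$ we have
$$\log\bar\rho_i=-a\Lambda+\int_{N^{-a}}^{N^a}1_{\rho_i>r}\,\frac{dr}r.$$
By Lemma 1, it suffices to show that $P(\rho_i>r)$ is within $O(\Lambda^5/N)$ of a number that depends only on $\mu$, $N$ and $r$.

Put $t_N=\Lambda^2/N$. By Lemma 1, we may take $a'$ so large that every $\delta$-cube has mass at most $1/N$. Then (7) gives
$$P(|\Phi(Z_m)-\Phi(Z_0)|\le t_N)\le Ct_N\qquad(m\ne0).\tag{12}$$
Let $O_x$ be the smaller of $B(x,r)$ and the smallest ball about $x$ of mass $t_N$. Let $W$ count the indices $j\ne i$ with $Z_j\in O_{Z_i}$. By (12), omitting those with $|j-i|<L$ changes $W$ with probability at most $CLt_N$. By (8), we may then make $Z_i$ independent of the remaining points, at a total variation cost of $3N^{-10}$.

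Fix $Z_i=x$ and take $B_j=\{l:|l-j|<L\}$. Then $b_1\le2NLt_N^2$, and $b_3\le CN^{-9}$ by (8). If $z\in O_x$, then $|\Phi(z)-\Phi(x)|\le t_N$, so $\mu\{x:z\in O_x\}\le2t_N$. Together with (12), this gives $\int b_2\,d\mu\le CNLt_N^2$.

Thus, up to $O(\Lambda^5/N)$ in the joint law of $(Z_i,W)$, the count $W$ is conditionally Poisson with mean $N\mu(O_{Z_i})$. Where $O_{Z_i}=B(Z_i,r)$, the events $\{\rho_i>r\}$ and $\{W<k\}$ coincide. Elsewhere the first is contained in the second, the Poisson mean is $\Lambda^2$, and the Poisson probability is $O(N^{-2})$. ∎

## IV. Examples

### A. Stationary Gaussian autoregression and delay vectors

The chain simulated in [1] has marginal $\mathcal N(0,\Sigma)$ and lag-one covariance $\varrho I$, with $|\varrho|$ below the least eigenvalue of $\Sigma$. It is exponentially $\beta$-mixing [22], which gives (A3). The conditional density of $X_n$ given $X_0$ is bounded uniformly in $n$, which gives (A2), (A4) and (N). Assumption (A1) is clear.

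Let $\phi_j$ be the eigenvalues of $\varrho\Sigma^{-1}$. The lag-$n$ covariance of $\log f(X_i)$ is $\frac12\sum_j\phi_j^{2|n|}$, so
$$V=\chi+\frac12\sum_{j=1}^d\frac{1+\phi_j^2}{1-\phi_j^2}.$$
This proves the behavior anticipated in [1] for that example.

The same reasoning covers delay vectors $X_i=(\xi_i,\dots,\xi_{i+d-1})$ whose density satisfies (A1). It is enough that $(\xi_i)$ be stationary and exponentially $\beta$-mixing, with a uniformly bounded conditional density given its past.

### B. Chaotic maps

Two observations shorten the verifications. Assume that the support is bounded and that (A1) holds.

First, suppose that for each $l$, $X_i$ lies within $C\theta^l$ of a function of the terms $i-l,\dots,i+l$ of an exponentially $\beta$-mixing symbol sequence. The bound $\mu(U)\le C|U|^c$, which uses only (A1), shows that $X_i$ is this close to the boundary of its cube with probability at most $C(\theta^l/r)^c$. Taking $l=\lfloor n/3\rfloor$ proves (A3).

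Second, suppose that (A4) holds and that $P(\|X_n-X_0\|\le r)\le C^nr^c$. This probability is also at most $Cu_n(r)$. Using the first bound for $n\le c'\log(1/r)$, with $c'$ small, and the second otherwise, proves (A2).

*Piecewise expanding maps.* Let $T:[0,1]\to[0,1]$ have finitely many branches, each $C^2$ up to its endpoints, with $\inf|T'|>1$. Let $\mu$ be an absolutely continuous mixing invariant law. Then $f$ has bounded variation, the sequence of branches visited is exponentially $\beta$-mixing, and the transfer operator satisfies $\|\mathcal L^ng\|_{BV}\le C\theta^n\|g\|_{BV}+C\|g\|_1$; see [23], [24].

These facts give (A1) and (A3). They also give
$$P(X_0\in Q,X_n\in Q')\le r\|\mathcal L^n(f1_Q)\|_\infty\le Cr(\theta^n+r),$$
and hence (A4). On each of the at most $C^n$ branches of $T^n$, the derivative of $T^nx-x$ is bounded away from zero. This gives (A2), so Theorem 1 applies.

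If every branch maps onto $[0,1]$, then $f$ is Lipschitz and bounded below. Bounded distortion gives $|(T^n)'-1|\ge c/|U|$ on each branch interval $U$ of $T^n$. Summing over these intervals proves (7).

*The logistic map $4x(1-x)$.* Here $f$ is the arcsine density, which satisfies (A1) with $\alpha=1/2$. The variables $\Phi(X_i)$ follow the tent map. This gives (A3) and (7). It also gives (A2), because $|x-y|\ge c|\Phi(x)-\Phi(y)|^2$.

For intervals $U,U'$, counting branches of the tent map shows that
$$P(\Phi(X_0)\in U,\ \Phi(X_n)\in U')\le|U'|\,(|U|+2^{1-n}).$$
Put $\epsilon=r+2^{-n}$. The cubes $Q'$ within $\epsilon$ of $\{0,1\}$ contribute at most $C\sqrt\epsilon$ to $u_n(r)$. The others have $|\Phi(Q')|\le Cr/\sqrt\epsilon$, and contribute at most $C(r+2^{-n})/\sqrt\epsilon=C\sqrt\epsilon$. This proves (A4).

*Anosov diffeomorphisms.* Let $T$ be a $C^2$ volume-preserving Anosov diffeomorphism of the torus, identified with $[0,1)^d$. Assumption (A1) is clear, and (A3) follows from a Markov partition and the Gibbs property of volume [25].

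For (A4), let $T^{-n}$ contract unstable distances by $C\theta^n$. Put $\ell=\min(\theta^{-n}r,\ell_0)$ for a small constant $\ell_0$. Given a local unstable leaf $\mathcal W$, cover $T^n(\mathcal W\cap Q)\cap Q'$ by leaf balls of radius $\ell$, centered in that set and with bounded overlap. The cube $Q'$ occupies a fraction at most $Cr/\ell$ of each ball. By bounded distortion, the same is true after applying $T^{-n}$, and the preimages of the balls lie within $Cr$ of $Q$.

Integrating over leaves, using absolute continuity of the unstable foliation, gives $|Q\cap T^{-n}Q'|\le Cr^d(\theta^n+r)$. This proves (A4). By the closing lemma, a point that returns within $r$ after $n$ steps lies within $Cr$ of one of at most $C^n$ periodic points. This gives (A2). Since $\sigma^2=0$,
$$V=\chi+2\sum_{n\ge1}\int\kappa(DT^n(x))\,dx.$$

### C. Centering at the entropy, and the size of the effect

Consider the full-branch maps and the logistic map. We first bound the *iid* bias for their densities. The ball about $X_1$ that reaches its $k$th neighbor has $\mathrm{Beta}(k,N-k)$ mass. If $\bar f$ is the average of $f$ over this ball, the bias is therefore
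$$\log(N-1)-\Psi(N)-E\log\big(\bar f/f(X_1)\big).$$

For these densities $c\le\bar f\le Cf(X_1)$, and the derivative of $\log f\circ\Phi^{-1}$ at $u$ is $O(1/(u(1-u)))$. With probability $1-O(t_N)$, the ball has mass at most $t_N$ and $u=\Phi(X_1)\in[2t_N,1-2t_N]$. On that event $|\log(\bar f/f(X_1))|\le Ct_N/(u(1-u))$. On its complement we use the bound $C+|\log f(X_1)|$, which has exponential tails. The *iid* bias is thus $O(t_N\Lambda)$. Theorems 1 and 3 now give, for these maps and every fixed $k$,
$$\sqrt N\,(\hat H_N-H(f))\Rightarrow\mathcal N(0,V).$$

Take $k=1$. For the doubling map, $\sigma^2=0$ and $A_n=2^n$. The bounds (6) for $n=1,\dots,8$ sum to more than $2.5$, so
$$V>\chi+5\approx7.14.$$
Independent uniform data have $V=\chi\approx2.14$. A nominal 95% interval based on $\sigma^2+\chi$ therefore has limiting coverage below 72%.

The estimator (1) is unchanged by time reversal. The same variance therefore holds for the linear autoregression $X_{i+1}=(X_i+e_{i+1})/2$ with independent fair bits $e_i$. The logistic map has $A_n=\pm2^n$, so its inflation $V-\sigma^2$ equals that of the doubling map.

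The effect can be arbitrarily large. The skew tent map with branch lengths $\epsilon$ and $1-\epsilon$ preserves the uniform law and has $E|A_n|^{-1}=(\epsilon^2+(1-\epsilon)^2)^n$. The right side of (6) is at least $2p\log2$, so for $k=1$ we get $V\to\infty$ as $\epsilon\to0$.

Finally, let $k\ge2$ and $T(x)=mx\bmod1$ with $m$ an integer. Theorem 2(ii) gives $V-\chi\sim2/((k-1)m)$ as $m\to\infty$. Hence for every $k$ there is a chaotic map for which the distribution-free formula fails.

## Appendix: Proofs of Lemmas

### A. Proofs for Sections III-A and III-B

*Proof (Lemma 1).* Let $f_r$ be the average of $f$ over the cubes of side $r$. Then $f_r\le r^{-d}$, and (A1) gives $\int|f-f_r|\le Cr^\alpha$. Hence $P(f(X_0)\ge2r^{-d})\le Cr^\alpha$. Also $P(f(X_0)\le u)\le CR^{-\alpha}+CuR^d$ for every $R>0$. Taking $R=u^{-1/(2d)}$ completes the proof of the tail bound. The inequality $\mu(U)\le P(f(X_0)>z)+z|U|$ then gives $\mu(U)\le C|U|^c$.

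By Markov's inequality, $|f_r(X_0)/f(X_0)-1|\le r^{\alpha/2}$ outside an event of probability $Cr^{\alpha/2}$. Let $l_r$ be $\log f_r$ clipped to $[\log r,-\log r]$. The tail bound gives
$$\|\log f(X_0)-l_r(X_0)\|_2\le Cr^c.$$
The function $l_r$ is constant on cubes. Taking $r=\theta^{n/(2C_0)}$ and applying (A3) proves the exponential decay of the covariances. Taking $r=\delta$ proves the claim about $\log f(Z_0)$, because $l_\delta(Z_0)=l_\delta(X_0)$.

By (A1) and (A2), $P(|\log\|X_i-X_j\||>z)\le Ce^{-\alpha z}$ for $i\ne j$. Clipping changes $N\hat H_N$ by at most $d\sum_{i\ne j}(|\log\|X_i-X_j\||-a\Lambda)^+$, whose $L^2$ norm is $O(N^{-8})$. Replacing $N-1$ by $N$ changes it by $O(1)$. Moving each point by at most $C\delta$ changes $F$ by at most $CN^{1+a}\delta=O(1/N)$. ∎

*Proof (Lemma 2).* If $u,v$ lie in one cone and $\|u\|\le\|v\|$, then
$$\|u-v\|\le\Big\|u-\tfrac{\|u\|}{\|v\|}v\Big\|+\|v\|-\|u\|<\|v\|.$$
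Adding $x$ can therefore change $\rho(y,S)$ only for the $k$ points $y$ nearest to $x$ in each cone. This gives $|D|\le C\Lambda$.

If $\tau\le r$, all of these points lie in $B(x,r)$. That ball contains at least $2k$ points of $S$, so their $k$ nearest neighbors lie in $B(x,3r)$.

Each cone has nonempty interior, which gives the tail bound for $\tau(0,\Pi)$. Up to a constant, $\Delta(\Pi)$ is a sum of boundedly many terms $\pm d\log\|y-y'\|$ with $y,y'\in(\Pi\cup\{0\})\cap B(0,3\tau)$. Some such distance is below $e^{-z}$ with probability at most $P(\tau>z)+Cz^de^{-dz}$ for $z\ge1$. Hence all moments are finite. ∎

We prove Lemma 4 before Lemma 3, which uses it.

*Proof (Lemma 4).* (a) By Lemma 1, the first condition in (9) fails with probability at most $CK^{-c}$. Integrate the left sides of the other two conditions against $\mu$ over $\{f\le K\}$. Fubini's theorem, with (A1) and (A2) respectively, bounds the results by $CK^2Nr_N^{d+\alpha}=N^{-\alpha/d+o(1)}$. Markov's inequality completes the proof.

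(b) Cut $\{1,\dots,j\}$ into segments of length $K$ separated by gaps of length $L$. At most $j'=NL/K+K+L$ indices are left over. They visit $U$ with probability at most $j'\mu(U)$, which is negligible. By (8), the segments can be made independent at cost $N^{-9}$.

A segment meets $U$ with probability $q\le K\mu(U)$. Replacing it by a Poisson number of copies, with mean one, changes the law of its trace on $U$ by at most $q^2$. The total cost is at most $NK\mu(U)^2$. Raising the mean number of copies to $j/K$ costs at most $j'\mu(U)$.

(c) By (9), the expected number of ordered pairs of points of one cluster that both lie in $U_x$ is at most $1/K$. The clusters with exactly one point in $U_x$ produce a Poisson process there. In total variation norm, its intensity is within $1/K$ of $jf(y)\,dy$, and hence within $2/K$ of $jf(x)\,dy$. The distance between two Poisson laws is at most this distance between their intensities. ∎

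*Proof (Lemma 3).* We use the following consequence of the definition of $\beta$. If $\beta(\xi,\xi')\le N^{-10}$ and $|\phi|\le N^2$, then $E[\phi(\xi,\xi')\mid\xi]$ is within $O(N^{-3})$ in $L^2$ of $\int\phi(\xi,z)\,P(\xi'\in dz)$.

Let $F_0=F(\{Z_1,\dots,Z_{(b-1)J}\}\cup S_b^+)$. Both $E_bF_0$ and $E_{b-1}F_0$ are within $O(N^{-3})$ of the same integral over the future. We may therefore replace $F_*$ by $F_*-F_0$ in $d_b$. With $S=S_b^-\cup S_b^+$, Lemma 2 gives
$$F_*-F_0=F(S\cup\{Z_i:i\in\mathcal I_b\})-F(S)+O(L\Lambda).\tag{13}$$

By (8), the past, the block and the future can be made independent at cost $2N^{-10}$. By Lemmas 2 and 4 and by (A2), the following then hold outside a negligible event:

- every $Z_i$ in the block is good;
- $\tau(Z_i,S)\le\Lambda h(Z_i)/3$ for each of these points;
- the points of the block are more than $r_N$ apart.

On this event, add the points one at a time. No added point lies in the ball $U_{Z_i}$ of another, so the difference on the right of (13) equals $\sum_{i\in\mathcal I_b}D(Z_i,S)$. Both expressions are always $O(J\Lambda)$, so the exceptional event contributes a negligible error in $L^2$.

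Applying $E_b$ to this sum gives $\sum_{i\in\mathcal I_b}g_b(Z_i)$, up to $O(N^{-3})$. Applying $E_{b-1}$ then replaces $g_b(Z_i)$ by $\int g_b\,d\mu$, up to $O(N^{-3})$, except for the first $L$ indices of the block. Those indices contribute $O(L\Lambda)=O(\Lambda^2)$. ∎

*Proof (Lemma 5).* For a cube $Q$ of side $r$, let $Q^+$ be its union with the adjacent cubes. Choose $C_1$ so that $U_x(s)\subset Q^+$ whenever $x\in Q\cap\mathcal G_\eta$. For such $x$ we also have $Q^+\subset B(x,r_N)$, so (9) gives
$$\mu(Q^+)\le\eta(3r)^d+1/N\le Cs^d\eta^2/N.\tag{14}$$
The integral in the lemma is at most $\sum_{Q,Q'}\pi_n(Q\times Q')\,\pi_m(Q^+\times Q'^+)$, where the sum runs over cubes that meet $\mathcal G_\eta$.

Bound the first factor by its maximum over $Q'$, and use $\sum_{Q'}\pi_m(Q^+\times Q'^+)\le3^d\mu(Q^+)$. By (14), this gives the estimate with $u_n(r)$.

For $m\ge0$, bound the second factor by its maximum instead, and use $\sum_{Q'}\pi_n(Q\times Q')\le\mu(Q)$. Since $\sum_Q\max_{Q'}\pi_m(Q^+\times Q'^+)\le Cu_m(r)$, this gives the estimate with $u_m(r)$. For $m<0$, exchange the roles of $Q$ and $Q'$. ∎

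### B. Proof for Section III-C

*Proof (Lemma 6).* **Step 1: localization.** Let $\mathcal C^-,\mathcal C_1^+,\dots,\mathcal C_4^+$ be independent cluster processes. The size parameter of the first is the cardinality of $S_b^-$, and that of the others is the cardinality of $S_b^+$. These two cardinalities sum to $N-O(J)$. For good $x$ and $1\le s\le\Lambda$, put
$$
\xi_i^s(x)=\big(D(x,\mathcal C^-\cup\mathcal C_i^+)+\log f(x)\big)\,1\{\tau(x,\mathcal C^-\cup\mathcal C_i^+)\le sh(x)/3\}.
$$
This variable is $O(\Lambda)$ and depends only on the points in $U_x(s)$.

When no distance is clipped, scaling gives $D(x,S)+\log f(x)=\Delta((S-x)/h(x))$. Put $\Delta^s(S)=\Delta(S)1\{\tau(0,S)\le s/3\}$. By Lemma 4(c), there is a coupling with a unit rate Poisson process $\Pi$ in which $\xi_i^s(x)=\Delta^s(\Pi)$ for all $s\le\Lambda$, outside a negligible event. Clipping has negligible probability here because $h(x)\ge N^{-2}$ and $a\ge20$. By Lemma 2,
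$$
\|\xi_i^s(x)\|_4\le C,\qquad\|\xi_i^\Lambda(x)-\xi_i^s(x)\|_2\le Ce^{-cs}+\varepsilon_N,\qquad E\xi_i^\Lambda(x)=E\Delta(\Pi)+\varepsilon_N.\tag{15}
$$

A product of values of $g_b$ is an average over independent futures with a common past. Apply Lemma 4(b) to the past and to each future, with $U=\bigcup_iU_{x_i}$. For $j\le4$ good points we obtain
$$
E\prod_{i\le j}g_b(x_i)=E\prod_{i\le j}\big(\xi_i^\Lambda(x_i)-\log f(x_i)\big)+\varepsilon_N.\tag{16}
$$

**Step 2: a covariance inequality.** Suppose that $\xi$ and $\xi'$ depend only on the points of the cluster processes in $U$ and $U'$ respectively. Then
$$
|\operatorname{Cov}(\xi,\xi')|\le C\|\xi\|_4\|\xi'\|_4\,\lambda(U,U')^{1/2}.\tag{17}
$$
To see this, recompute $\xi'$ after resampling the clusters that meet both sets. The result has the law of $\xi'$ and is independent of $\xi$. It differs from $\xi'$ with probability at most $C\lambda(U,U')$. Hölder's inequality gives (17).

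For any $z$, the good points $x$ with $z\in U_x$ have $\mu$-measure at most $CKr_N^d$. Hence
$$
\iint_{x,y\text{ good}}\lambda(U_x,U_y)\,\mu(dx)\mu(dy)\le CNK(Kr_N^d)^2=N^{-1+o(1)}.\tag{18}
$$

Let $\pi$ be $\pi_n$ or $\mu\otimes\mu$. The variance of $\int g_b(x)g_b(y)\,d\pi$ is the integral of $\operatorname{Cov}(g_b(x)g_b(y),g_b(x')g_b(y'))$ against $\pi\otimes\pi$. Points that are not good contribute a negligible amount. Each of $x,y$ is independent of each of $x',y'$, so (16)–(18) show that the rest is negligible too. There are $O(J)$ terms in (10), so $\operatorname{Var}W_b$ is negligible.

**Step 3: summability over lags.** Put $\bar g=Eg_b$ and $R(x,y)=\operatorname{Cov}(g_b(x),g_b(y))$. By (16)–(18), $\int|R|\,d(\mu\otimes\mu)$ is negligible. Thus
$$
EW_b=\sum_{|n|<J}\Big(1-\frac{|n|}J\Big)\Big[\operatorname{Cov}(\bar g(Z_0),\bar g(Z_n))+ER(Z_0,Z_n)\Big]+\varepsilon_N.\tag{19}
$$
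By (15) and (16), $\bar g=E\Delta(\Pi)-\log f$ up to a negligible error in $L^2(\mu)$. By Lemma 1, the first terms in (19) therefore sum to $\sigma^2+o(1)$.

We always have $|R|\le C\Lambda^2$. For good $x,y$ we have $|R(x,y)|\le C$ and
$$
R(x,y)=\operatorname{Cov}(\xi_1^s(x),\xi_2^s(y))+O(e^{-cs})+\varepsilon_N.\tag{20}
$$
Combining (17), (20), Lemma 5 and the tail bound of Lemma 1 gives, for $n\ge1$,
$$
E|R(Z_0,Z_n)|\le C\eta^{-c}+Ce^{-cs}+C\Big(s^d\eta^2\sum_{|m|<K}\min\{u_n(r),u_{|m|}(r)\}\Big)^{1/2}+\varepsilon_N.\tag{21}
$$
By (A4), the sum is at most $C(n\theta^n+Kr^\alpha)$, and $Kr^\alpha=N^{-\alpha/d+o(1)}$. For $1\le n<J$, take $s=\min(n,\Lambda)$ and let $\eta$ be a large fixed power of $n$. This yields
$$E|R(Z_0,Z_n)|\le Cn^{-2}+\varepsilon_N.\tag{22}$$
Negative lags are handled by the symmetry of $R$. Hence $|EW_b|\le C$, and we may pass to the limit in (19) one lag at a time.

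**Step 4: lag zero, and case (N).** Let $b/M\to t$ and fix $s$. By Lemma 4(c), the rescaled traces of $\mathcal C^-,\mathcal C_1^+,\mathcal C_2^+$ on $U_x(s)$ converge in total variation to independent Poisson processes of rates $t$, $1-t$ and $1-t$. The convergence is uniform over good $x$. Using (15) and (20), and then letting $s\to\infty$, gives $ER(Z_0,Z_0)\to\kappa_t(I)$.

In case (N), for each $n\ge1$,
$$u_n(r)\le E\max_{Q'}P(X_n\in Q'\mid X_0)\to0\qquad(r\to0).$$
For fixed $n,s,\eta$, the sum in (21) is at most $\sum_m\min\{u_n(r),C_0\theta^{|m|}\}+CKr^\alpha$, which tends to zero. Letting $s,\eta\to\infty$ shows that $ER(Z_0,Z_n)\to0$.

**Step 5: case (D).** Fix $n\ge1$ and $s$. Write $x=Z_0$, $y=Z_n$, $U=U_x(s)$ and $U'=U_y(s)$. The cluster processes are independent of these points. Almost surely the points $X_0,X_1,\dots$ are distinct, by (A2), and every iterate of $T$ is a local $C^1$ diffeomorphism near each of them.

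We first show that only lag $n$ links $U$ to $U'$. Fix $m\ne n$. If $m\ge0$, a point near $X_0$ is followed after $m$ steps by a point near $X_m\ne X_n$. If $m<0$, a point near $X_n$ is followed after $|m|$ steps by a point near $X_{n+|m|}\ne X_0$. In either case $\pi_m(U\times U')=0$ for all large $N$ for which $x$ and $y$ are good. Lemma 5 and (A4) control the sum over large $|m|$. Therefore
$$
N\sum_{|m|<K,\ m\ne n}\pi_m(U\times U')\to0\quad\text{in probability}.\tag{23}
$$

Every subsequence has a further subsequence along which, almost surely, (23) holds, $x$ and $y$ are eventually good, $f(x)\to f(X_0)$ and $f(y)\to f(X_n)$. Fix such an outcome. By (23) and Lemma 4(c), apart from clusters of vanishing expected number, the clusters of $\mathcal C^-$ that meet $U\cup U'$ are of three types:

- one point in $U$ and none in $U'$;
- one point in $U'$ and none in $U$;
- one point in $U$, followed exactly $n$ steps later by one point in $U'$.

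The three types form independent Poisson processes.

Rescale $U$ about $x$ by $1/h(x)$, and $U'$ about $y$ by $1/h(y)$. We have $\delta=o(h(x))$ and $h(x)/h(y)\to(f(X_n)/f(X_0))^{1/d}$. So a point at rescaled position $u\in B(0,s)$ is followed after $n$ steps by a point at rescaled position $A_nu+o(1)$, uniformly in $u$. The successor belongs to the same cluster for all but $n$ of the $K$ indices.

By (9), the total rescaled intensity in each ball tends to $t\,du$. Hence the intensity of the third type converges weakly to the image, under $u\mapsto(u,A_nu)$, of $t\,du$ on $\{\|u\|\le s,\ \|A_nu\|\le s\}$. The intensities of the other two types converge by subtraction.

With $p=1/|\det A_n|$, these three limits are the corresponding intensities for the pair $(\Pi_t,\ A_n\Pi_t\cup\tilde\Pi_{t(1-p)})$ restricted to $B(0,s)$, where $\tilde\Pi_{t(1-p)}$ is an independent Poisson process. Each future adds an independent Poisson process of rate $1-t$. So the two rescaled configurations converge jointly in law to the restrictions of the two processes in (3).

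The function $\Delta^s$ is continuous at finite configurations whose points are distinct and avoid the origin, the cone boundaries and the sphere of radius $s/3$. The limit has this property almost surely. By the fourth moment bound in (15), $\operatorname{Cov}(\xi_1^s(x),\xi_2^s(y))$ converges to the covariance in (3) with $\Delta^s$ in place of $\Delta$. That covariance is $\kappa_t(A_n)+O(e^{-cs})$.

Since $s$ and the subsequence were arbitrary, (20) gives $R(Z_0,Z_n)\to\kappa_t(A_n)$ in probability. The convergence also holds in $L^1$, because $R$ is bounded on good pairs and is $O(\Lambda^2)$ elsewhere. Together with (19) and (22), this proves the lemma. ∎

### C. Proof for Section III-E

*Proof (Lemma 7).* Call a point of $S$ *$r$-sparse* if the ball of volume $r$ about it contains fewer than $k$ other points of $S$. Let $\Delta_r(S)$ be the change in the number of $r$-sparse points when the origin is added. Since $\log z=\int_0^\infty(1_{z>r}-1_{r<1})\,dr/r$,
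$$\Delta+\Psi(k)=\int_0^\infty(\Delta_r-1_{r<1})\frac{dr}r.$$
By the proof of Lemma 2, $\Delta_r$ is bounded, and it vanishes when $r>\nu_d(2\tau)^d$. It equals one when the centered ball of volume $r$ is empty. Thus $\int\|\Delta_r(\Pi)-1_{r<1}\|_2\,dr/r<\infty$. By Fubini's theorem, the formula for $\kappa(A)$ holds with
$$\Theta(r,s)=\int_0^1\operatorname{Cov}\big(\Delta_r(\Pi_t\cup\Pi'_{1-t}),\ \Delta_s(A\Pi_t\cup\Pi''_{1-tp})\big)\,dt.$$

To compute $\Theta$, take a unit rate Poisson process on a flat cubic torus of volume $v$, large compared with $\Gamma$ and $\Gamma'$. Color each point red independently with probability $p$. Put $q(r)=P(Y<k)$ and
$$
\begin{aligned}
F_1&=\sum_{x\text{ red}}\big(1\{x+\Gamma\text{ contains fewer than }k\text{ other red points}\}-q(r)\big),\\
F_2&=\sum_{y}\big(1\{y+\Gamma'\text{ contains fewer than }k\text{ other points}\}-q(s)\big).
\end{aligned}
$$
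Both have mean zero. We evaluate their covariance in two ways.

The covariance identity [20, Ch. 20] concerns square integrable functionals, with square integrable add-one costs $D_z$, of a Poisson process $\mathcal P$ of intensity $\mathfrak m$. It states that
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\!\!\int E\big[D_zF_1(\mathcal P)\,D_zF_2(\mathcal P^t)\big]\,\mathfrak m(dz)\,dt.$$
Here $\mathcal P^t$ retains each point of $\mathcal P$ with probability $t$ and adds an independent Poisson process of intensity $(1-t)\mathfrak m$.

Only red $z$ contribute. Locally, the retained red points are distributed as $A\Pi_t$, and the other red points of $\mathcal P$ as $A\Pi'_{1-t}$. The rest of $\mathcal P^t$ is an independent process of rate $1-tp$. The two add-one costs are therefore $\Delta_r-q(r)$ and $\Delta_s-q(s)$, evaluated at the processes in (3). By the Mecke formula, their means are $rq'(r)$ and $sq'(s)$. Hence
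$$\frac{\operatorname{Cov}(F_1,F_2)}{pv}=\Theta+rs\,q'(r)q'(s).\tag{24}$$

Next, apply the Mecke formula to the terms $x=y$ and $x\ne y$ of $EF_1F_2$. This gives
$$
\frac{\operatorname{Cov}(F_1,F_2)}{pv}=G(w(0))+\int E\big[(1_{Y+e<k}-q(r))(1_{Y'+e'<k}-q(s))\big]\,du.\tag{25}
$$
Here $Y,Y'$ share a summand of mean $w(u)$, $e'=1_{\Gamma'}(u)$, and $e$ is an independent indicator with mean $p1_\Gamma(u)$.

The derivative of a Poisson expectation in its mean is the expectation of the forward difference. Applying this to the three independent summands of $(Y,Y')$ gives
$$
G_r=-\operatorname{Cov}(1_{Y=k-1},1_{Y'<k}),\qquad G_s=-\operatorname{Cov}(1_{Y<k},1_{Y'=k-1}),\qquad G_w=P(Y=Y'=k-1).
$$
Since $1_{Y+e<k}=1_{Y<k}-e1_{Y=k-1}$, the integrand in (25) equals
$$G+p1_\Gamma G_r+1_{\Gamma'}G_s+p1_{\Gamma\cap\Gamma'}G_w.$$
Finally, $rs\,q'(r)q'(s)=\int w(u)G_w(0)\,du$. Comparing (24) with (25) proves (11). ∎

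## References

[1] A. L. Young and D. B. Dunson, "Consistent entropy estimation for stationary time series," arXiv:1904.05850, 2019.

[2] L. F. Kozachenko and N. N. Leonenko, "Sample estimate of the entropy of a random vector," *Probl. Inf. Transm.*, vol. 23, 1987.

[3] T. Schreiber, "Measuring information transfer," *Phys. Rev. Lett.*, vol. 85, 2000.

[4] A. Kraskov, H. Stögbauer, and P. Grassberger, "Estimating mutual information," *Phys. Rev. E*, vol. 69, 2004.

[5] S. Frenzel and B. Pompe, "Partial mutual information for coupling analysis of multivariate time series," *Phys. Rev. Lett.*, vol. 99, 2007.

[6] S. Delattre and N. Fournier, "On the Kozachenko–Leonenko entropy estimator," *J. Statist. Plann. Inference*, vol. 185, 2017.

[7] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019.

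[8] P. J. Bickel and L. Breiman, "Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test," *Ann. Probab.*, vol. 11, 1983.

[9] L. Devroye and L. Györfi, "On the consistency of the Kozachenko–Leonenko entropy estimate," arXiv:2102.12952, 2021.

[10] Y. Gao, Y. Hou, and Z. Lin, "Nearest-neighbor radii under dependent sampling," arXiv:2605.14343, 2026.

[11] M. Denker and G. Keller, "Rigorous statistical procedures for data from dynamical systems," *J. Stat. Phys.*, vol. 44, 1986.

[12] M. Hirata, "Poisson law for Axiom A diffeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 13, 1993.

[13] S. Baker and M. Todd, "Pair correlation statistics for dynamical systems," arXiv:2606.17880, 2026.

[14] B. Błaszczyszyn, D. Yogeshwaran, and J. E. Yukich, "Limit theory for geometric statistics of point processes having fast decay of correlations," *Ann. Probab.*, vol. 47, 2019.

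[15] H. Kesten and S. Lee, "The central limit theorem for weighted minimal spanning trees on random points," *Ann. Appl. Probab.*, vol. 6, 1996.

[16] M. D. Penrose and J. E. Yukich, "Central limit theorems for some graphs in computational geometry," *Ann. Appl. Probab.*, vol. 11, 2001.

[17] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[18] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surv.*, vol. 2, 2005.

[19] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[21] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[22] A. Mokkadem, "Mixing properties of ARMA processes," *Stochastic Process. Appl.*, vol. 29, 1988.

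[23] F. Hofbauer and G. Keller, "Ergodic properties of invariant measures for piecewise monotonic transformations," *Math. Z.*, vol. 180, 1982.

[24] M. Rychlik, "Bounded variation and invariant measures," *Studia Math.*, vol. 76, 1983.

[25] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
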